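# FINITE LENGTH OF THE UNREGULARIZED VARIABLES IN PARTIAL PROXIMAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial proximal method minimizes a closed convex function $F(x,v)$ by adding a quadratic term in $v$ alone. We study it in Hilbert spaces, assuming that a minimizer exists and that the sum of the step sizes diverges. If $F$ is jointly convex and $\alpha$-strongly convex in $x$, in the sense of (1.2), the whole path travelled by $x^k$ after step $N$ has length at most $R/\sqrt{2\alpha t_N}$. Here $R$ is the distance from $v^0$ to the set of optimal $v$, and $t_N$ is the sum of the first $N$ step sizes. No smaller constant is valid for all $N$ and all dimensions. For inexact steps we determine the worst-case total length up to an absolute factor. For exact steps bounded away from zero we characterize the moduli of uniform convexity that guarantee finite length. The modulus $s^p$, $p\ge2$, does so if and only if $p<3$.

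AMS Subject Classifications: 90C25, 90C20, 65K05.

Key words: Partial Proximal Method, Finite Length, Worst-case Bounds, Inexact Subproblems, Uniform Convexity.

## SIGNIFICANCE AND EXPLANATION

Some decomposition methods omit the proximal term for variables in which the objective is already strongly convex, because the subproblems are then simpler. Nothing in such a subproblem ties these variables to their previous values. They are known to converge, but a convergent sequence can still oscillate over an infinite total distance.

We show that this cannot happen when the problem has a solution, and that the bound on the distance does not involve the number of variables. We also find how much error in the subproblems, and how much loss of convexity, this conclusion can bear.

## 1. Introduction

This paper deals with the problem

$$\min_{(x,v)\in X\times V} F(x,v), \tag{1.1}$$

where $X$ and $V$ are real Hilbert spaces and $F:X\times V\to(-\infty,+\infty]$ is proper and lower semicontinuous. Throughout, (1.1) is assumed to have an optimal solution, and $F$ is assumed to satisfy

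$$F((1-\lambda)z+\lambda z')\le(1-\lambda)F(z)+\lambda F(z')-\lambda(1-\lambda)\,\omega(\|x-x'\|) \tag{1.2}$$

for all $z=(x,v)$, $z'=(x',v')$ and $0<\lambda<1$. Here $\omega$ is a *modulus*: $\omega(0)=0$, and $\omega(s)/s^2$ is finite, positive and nondecreasing for $s>0$. The *strongly convex case* is $\omega(s)=\alpha s^2/2$.

We say that the problem has *Ha's form* if it reads

$$\min_{(x,v)\in C}\ \theta(x)+\phi(v), \tag{1.3}$$

where $C$ is closed and convex, $\theta$ and $\phi$ are continuous real-valued convex functions, and $\theta$ satisfies (1.2).

Given $v^0\in V$ and positive steps $\mu_k$, the partial proximal method is

$$(x^k,v^k):=\operatorname*{argmin}_{(x,v)}\ F(x,v)+\frac1{2\mu_k}\|v-v^{k-1}\|^2,\qquad k\ge1. \tag{1.4}$$

All optimal solutions have the same first component $x^*$. We take the optimal solution $(x^*,v^*)$ with $v^*$ nearest to $v^0$ and write

$$R:=\|v^0-v^*\|,\qquad t_k:=\mu_1+\dots+\mu_k,\qquad \delta_k:=\|x^{k+1}-x^k\|,$$

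with $t_0=\delta_0=0$. The *length* of $\{x^k\}$ is $\sum_k\delta_k$.

Theorem 3.1 of [Ha, 1981] states that (1.4) converges to a solution of (1.3) if the spaces are finite dimensional, $\theta$ is strongly convex, and the steps are bounded away from zero. The method was developed further in [Ha, 1990] and [Bertsekas and Tseng, 1994]. Recent convergence results, including results for semidefinite proximal terms and inexact steps, are in [Bredies et al., 2022], [Tang and Toh, 2023] and [Li, Rockafellar and Sun, 2026].

The sequence $\{v^k\}$ is an ordinary proximal sequence for $\min_xF(x,\cdot)$. It therefore converges weakly when $t_k\to\infty$ ([Brézis and Lions, 1978]). It has finite length in finite dimensions, with a bound depending on the dimension ([Daniilidis et al., 2015]), but it need not converge strongly in general ([Güler, 1991]).

The tight bound for the objective error is $R^2/(4t_N)$ ([Taylor, Hendrickx and Glineur, 2017]), and that for the residual is $R/t_N$ ([Gu and Yang, 2023]). In the strongly convex case the first of these gives

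$$\|x^N-x^*\|\le \frac{R}{\sqrt{2\alpha t_N}}. \tag{1.5}$$

This is the best general estimate for $x^N$ that we know. It does not bound the length of $\{x^k\}$, and we know of no earlier bound for that length under these assumptions.

We prove three results.

1. In the strongly convex case, with $t_k\to\infty$, the right side of (1.5) bounds the entire remaining length $\sum_{k\ge N}\delta_k$ (Theorem 3.1). The constant is asymptotically best possible as $N$ and the dimension grow, even for quadratic programs with constant steps (Theorem 5.1). For the distance itself, the number $2$ in (1.5) can be raised to $2+\sqrt3$.
2. In the strongly convex case, if the center of step $k$ carries an error $e^k$, the worst-case value of $\|x^1-x^*\|+\sum_k\delta_k$ is $\alpha^{-1/2}\big(R/\sqrt{\mu_1}+\sum_k\|e^k\|/\sqrt{\mu_k}\big)$, up to an absolute factor. This holds for every step sequence (Theorem 4.1).
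3. For exact steps bounded away from zero, a modulus $\omega$ guarantees finite length if and only if $\int_0^1\sqrt{s/\omega(s)}\,ds<\infty$. If $V$ is required to be finite dimensional, the exact condition is $\int_0^1s^2/\omega(s)\,ds<\infty$ (Theorem 5.2).

Section 2 collects the basic estimates for (1.4). Section 3 treats exact steps and Section 4 inexact ones. Section 5 constructs the extremal problems and settles the question of the modulus.

## 2. The partial proximal procedure

The estimates in this section are the classical ones for proximal sequences and gradient flows, with the terms in $\omega$ retained (see [Brézis, 1973], [Güler, 1991] and [Ambrosio, Gigli and Savaré, 2008]). We include their short proofs.

Let $\mathcal G$ be the set of triples $(x,v,g)$ with $(0,g)\in\partial F(x,v)$. For such a triple, apply the subgradient inequality to the left side of (1.2), divide by $\lambda$, and let $\lambda\to0$. This gives

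$$F(x',v')\ge F(x,v)+\langle g,v'-v\rangle+\omega(\|x'-x\|)\quad\text{for all }(x',v'). \tag{2.1}$$

Any two triples in $\mathcal G$ therefore satisfy

$$\langle g-g',v-v'\rangle\ge2\omega(\|x-x'\|). \tag{2.2}$$

By (2.1) at $(x^*,v^*,0)$, the strictly convex function $F(x,v)+\|v-w\|^2/(2\mu)$ is coercive, so it has exactly one minimizer. Equivalently, exactly one triple in $\mathcal G$ satisfies $v+\mu g=w$. We call it the *step of size $\mu$ with center $w$*. By (2.2), the map $w\mapsto v$ is nonexpansive.

For the sequence (1.4), put $z^k=(x^k,v^k)$, $g^k=(v^{k-1}-v^k)/\mu_k$ and $\gamma_k=\|g^k\|$.

**Lemma 2.1**

(a) The sequence $\{\gamma_k\}$ is nonincreasing, and

$$2\omega(\delta_k)\le\mu_{k+1}\gamma_{k+1}(\gamma_k-\gamma_{k+1}),\qquad k\ge1. \tag{2.3}$$

(b) Let $\bar z=(\bar x,\bar v)$ with $F(\bar z)<\infty$. Put $P_0=\|v^0-\bar v\|^2$ and $P_k=\|v^k-\bar v\|^2+2t_k(F(z^k)-F(\bar z))$. For $k\ge0$,

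$$P_k-P_{k+1}\ge(t_{k+1}^2-t_k^2)\gamma_{k+1}^2+2t_k\omega(\delta_k)+2\mu_{k+1}\omega(\|x^{k+1}-\bar x\|). \tag{2.4}$$

The numbers $E_0=P_0$ and $E_k=P_k+t_k^2\gamma_k^2$ satisfy

$$E_k-E_{k+1}\ge\frac{2t_k(t_k+t_{k+1})}{\mu_{k+1}}\,\omega(\delta_k)+2\mu_{k+1}\omega(\|x^{k+1}-\bar x\|). \tag{2.5}$$

(c) For every $(\bar x,\bar v,\bar g)\in\mathcal G$ and $N\ge1$,

$$\gamma_N^2\le\|\bar g\|^2+\|v^0-\bar v\|^2/t_N^2. \tag{2.6}$$

*Proof*

By (2.2), $2\omega(\delta_k)\le\mu_{k+1}\langle g^k-g^{k+1},g^{k+1}\rangle$. The Cauchy–Schwarz inequality now gives (a).

For (b), write $\mu=\mu_{k+1}$. Two applications of (2.1) at $z^{k+1}$ give

$$\|v^k-\bar v\|^2-\|v^{k+1}-\bar v\|^2\ge\mu^2\gamma_{k+1}^2+2\mu\big(F(z^{k+1})-F(\bar z)+\omega(\|x^{k+1}-\bar x\|)\big)$$

and, for $k\ge1$,

$$F(z^k)-F(z^{k+1})\ge\mu\gamma_{k+1}^2+\omega(\delta_k).$$

Adding $2t_k$ times the second inequality to the first gives (2.4). For $k\ge 1$, part (a) implies $\gamma_k^2-\gamma_{k+1}^2\ge4\omega(\delta_k)/\mu$, and (2.5) follows.

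For (c), use (2.5) and then (2.1) at $\bar z$:

$$P_0-t_N^2\gamma_N^2\ge P_N\ge\|v^N-\bar v\|^2+2t_N\langle\bar g,v^N-\bar v\rangle\ge-t_N^2\|\bar g\|^2.\qquad\blacksquare$$

From now on $P_k$ and $E_k$ are taken with $\bar z=(x^*,v^*)$, so that $0\le P_k\le E_k\le R^2$.

Suppose that $t_k\to\infty$. Then $F(z^k)\to\min F$, and (2.1) gives $x^k\to x^*$. Every weak cluster point of $\{z^k\}$ is optimal, and the distance from $v^k$ to each optimal $v$ is nonincreasing. By Opial's lemma, $\{v^k\}$ converges weakly to an optimal $v$.

## 3. A bound for the length

Inequality (2.5) and the Cauchy–Schwarz inequality already give finite length in the strongly convex case. To obtain the best constant we need a finer estimate of a single step.

**Lemma 3.1**

Let $0<t<t'$, $\gamma\ge\gamma'\ge0$ and $\delta\ge0$, and suppose that $\delta^2\le(t'-t)\gamma'(\gamma-\gamma')$. Then

$$\delta\le\left[\frac13\Big(\frac1t-\frac1{t'}\Big)\big((t'^2-t^2)\gamma'^2+t\delta^2\big)\right]^{1/2}+\frac{\sqrt t\,\gamma-\sqrt{t'}\,\gamma'}{\sqrt6}. \tag{3.1}$$

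*Proof*

If $\gamma'=0$, then $\delta=0$ and the claim is clear. Let $\gamma'>0$ and $\mu=t'-t$. The right side of (3.1) increases with $\gamma$, so we may assume that $\gamma=\gamma'+\delta^2/(\mu\gamma')$. Define

$$p=\frac{\delta\sqrt t}{\mu\gamma'},\qquad s=\sqrt{t/t'},\qquad r=\sqrt{s^2+(1-s^2)p^2}.$$

After division by $\mu\gamma'/\sqrt t$, (3.1) becomes

$$p\le\sqrt{\frac{1+r^2}3}+\frac1{\sqrt6}\Big(p^2-\frac s{1+s}\Big).$$

Since $\sqrt{2(1+r^2)}\ge1+r$, it suffices to prove

$$\sqrt6\,p\le1+p^2+r-\frac s{1+s}. \tag{3.2}$$

If $p\ge1$, then $r\ge1$, and the right side is at least $\frac32+p^2\ge\sqrt6\,p$. If $p\le1$, then $\max(p,s)\le r\le1$, so

$$r-\frac s{1+s}\ge\frac{r^2}{1+r}\ge\frac{p^2}2.$$

The right side of (3.2) is then at least $1+\frac32p^2\ge\sqrt6\,p$. $\blacksquare$

**Theorem 3.1**

Let $\omega(s)=\alpha s^2/2$ and $t_k\to\infty$. In (1.4), $x^k$ converges strongly and $v^k$ converges weakly, and the limit solves (1.1). For every $N\ge1$,

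$$\sum_{k=N}^\infty\|x^{k+1}-x^k\|\le\frac R{\sqrt{2\alpha t_N}} \tag{3.3}$$

and

$$\|x^N-x^*\|\le\frac R{\sqrt{(2+\sqrt3)\,\alpha t_N}}. \tag{3.4}$$

For each fixed run, the left side of (3.3) is $o(t_N^{-1/2})$.

*Proof*

Convergence was shown in Section 2. By rescaling the norm of $X$ we may take $\alpha=1$.

By (2.3), Lemma 3.1 applies to $(t_k,t_{k+1},\gamma_k,\gamma_{k+1},\delta_k)$. Together with (2.4) it gives

$$\delta_k\le\left[\frac13\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)(P_k-P_{k+1})\right]^{1/2}+\frac{\sqrt{t_k}\,\gamma_k-\sqrt{t_{k+1}}\,\gamma_{k+1}}{\sqrt6}.$$

Let $P_\infty=\lim P_k\ge0$. We sum over $k\ge N$ and use the Cauchy–Schwarz inequality twice:

$$\sqrt{t_N}\sum_{k\ge N}\delta_k\le\sqrt{\frac{P_N-P_\infty}3}+\frac{t_N\gamma_N}{\sqrt6}\le\sqrt{\Big(\frac13+\frac16\Big)E_N}\le\frac R{\sqrt2}. \tag{3.5}$$

This proves (3.3).

For $m<N$, (2.4) and the monotonicity of $\gamma_k$ give $(t_N^2-t_m^2)\gamma_N^2\le P_m-P_\infty$. Letting $N\to\infty$ and then $m\to\infty$, we obtain $t_N\gamma_N\to0$. The first bound in (3.5) therefore tends to zero.

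It remains to prove (3.4). Let $\xi_k=\|x^k-x^*\|$ and $\kappa=\sqrt3-1$, so that $1-\kappa^2/2=\kappa$. We claim that

$$R^2-E_k\ge\kappa t_k\xi_k^2.$$

For $k=1$ this follows from (2.5). Suppose that it holds for $k$, and write $t=t_k$, $\mu=\mu_{k+1}$. By (2.5) and $\xi_{k+1}\le\xi_k+\delta_k$,

$$\begin{aligned}R^2-E_{k+1}&\ge\kappa t\xi_k^2+\frac{2t^2}\mu\delta_k^2+\mu\xi_{k+1}^2\\&\ge\Big(\frac{\kappa t}{1+\kappa\mu/(2t)}+\mu\Big)\xi_{k+1}^2\ \ge\ \Big(\kappa t-\frac{\kappa^2\mu}2+\mu\Big)\xi_{k+1}^2=\kappa t_{k+1}\xi_{k+1}^2.\end{aligned}$$

This proves the claim. Finally, (2.1) and (2.2) give

$$E_N\ge2t_N\langle g^N,v^N-v^*\rangle+2t_N(F(z^N)-\min F)\ge3t_N\xi_N^2.$$

Hence $R^2\ge(3+\kappa)t_N\xi_N^2$. $\blacksquare$

*Remarks*

(a) At Level 2 of the algorithm of [Ha, 1981] one can take $\alpha=1/\lambda$, where $\lambda$ is the parameter of Level 1. With exact steps of size $\mu$, the bound (3.3) is $R\sqrt{\lambda/(2\mu N)}$, whatever the number and size of the blocks.

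(b) We do not claim that (3.4) is sharp, but it is within 4% of the worst case. Take $\gamma=R/(2t_N)$, $\xi=R/(2\sqrt{t_N})$, $v^0=R$ and $F(x,v)=x^2/2+\max(0,\gamma v-\xi x)$ on $\mathbb R^2$. Then $x^*=0$, while $z^k=(\xi,R-t_k\gamma)$ for $k\le N$.

## 4. Inexact solution of the subproblems

In this section $(x^k,v^k,g^k)$ is the step of size $\mu_k$ with center $v^{k-1}+e^k$. Thus

$$(x^k,v^k)=\operatorname*{argmin}_{(x,v)}\ F(x,v)+\frac1{2\mu_k}\|v-v^{k-1}-e^k\|^2, \tag{4.1}$$

and we again write $\gamma_k=\|g^k\|$. This is the error model of [Rockafellar, 1976]: if subproblem $k-1$ returns $\tilde v^{k-1}$ in place of $v^{k-1}$, then $e^k=\tilde v^{k-1}-v^{k-1}$. Errors in the reported $x^k$ do not affect later steps. They add at most twice the sum of their norms to the length.

The proof of Theorem 3.1 rests on the monotonicity of $\gamma_k$, which is now lost. We first estimate how much $\gamma_k$ can increase.

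**Lemma 4.1**

Suppose that (4.1) starts from a triple $(x^0,v^0,g^0)\in\mathcal G$. Then

$$\gamma_n^2\le\gamma_0^2+16\Big(\sum_{i=1}^n\frac{\|e^i\|}{t_n-t_{i-1}}\Big)^2.$$

*Proof*

For $0\le m\le k\le n$, let $Q(m,k)$ be the value of $\gamma_k^2$ in *run $m$*, the run in which all errors after $e^m$ are replaced by zero.

Let $m<m'\le k$. By nonexpansiveness, the center of step $m'$ in run $m'$ lies within $\sum_{m<i\le m'}\|e^i\|$ of the point $v^{m'-1}$ of run $m$. From this center onward, run $m'$ is exact. Hence (2.6) gives

$$Q(m',k)\le Q(m,m'-1)+\Big(\frac{\sum_{m<i\le m'}\|e^i\|}{t_k-t_{m'-1}}\Big)^2. \tag{4.2}$$

Put $T_i=t_n-t_{i-1}$, $m_0=n+1$ and $m_1=n$. Given $m_l\ge1$ with $l\ge1$, let $m_{l+1}$ be the largest $i\ge1$ such that $T_i\ge2T_{m_l}$, or $0$ if there is none. The process ends with $m_{L+1}=0$ for some $L$.

For $1\le l\le L$, apply (4.2) with $(m,m',k)=(m_{l+1},m_l,m_{l-1}-1)$. The denominator satisfies

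$$T_{m_l}-T_{m_{l-1}}\ge T_{m_l}/2\ge T_i/4\qquad(m_{l+1}<i\le m_l).$$

These inequalities telescope, and we obtain

$$Q(n,n)\le Q(0,m_L-1)+16\Big(\sum_{i=1}^n\|e^i\|/T_i\Big)^2.$$

Finally, $Q(0,k)\le\gamma_0^2$ for every $k$, by (2.6) with $\bar v=v^0$. $\blacksquare$

The next proof fills in each step by smaller steps, as in De Giorgi's variational interpolation ([Ambrosio, Gigli and Savaré, 2008]). It then averages over translates of a dyadic grid, a device from harmonic analysis (see [Garnett and Jones, 1982]).

**Theorem 4.1**

Let $\omega(s)=\alpha s^2/2$, let the steps be arbitrary positive numbers, and put

$$S:=\frac1{\sqrt\alpha}\Big(\frac R{\sqrt{\mu_1}}+\sum_{k=1}^\infty\frac{\|e^k\|}{\sqrt{\mu_k}}\Big).$$

The sequence (4.1) satisfies

$$\|x^1-x^*\|+\sum_{k=1}^\infty\|x^{k+1}-x^k\|\le110\,S. \tag{4.3}$$

If $S<\infty$ and $t_k\to\infty$, then $x^k\to x^*$.

Conversely, for any prescribed $\alpha$, $R$, steps $\mu_k$ and error sizes $\|e^k\|$, there is an instance of Ha's form in $\ell^2\times\ell^2$ for which the left side of (4.3) is at least $S/2$.

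*Proof*

Take $\alpha=1$. Replace $v^0$ by $v^*$ and $e^1$ by $e^1+v^0-v^*$. This leaves the later iterates unchanged and does not increase $S$. We may thus start from $(x^0,v^0,g^0)=(x^*,v^*,0)$.

Fix $n$ and put $T=t_n$. We shall bound $L_n:=\sum_{k=1}^n\|x^k-x^{k-1}\|$. Since later steps do not affect $L_n$, we may take $\mu_{n+1}=T$ and $e^{n+1}=0$. Write $a^k=e^k/\mu_k$ and $J_k=(t_{k-1},t_k)$, and let $\chi_k$ be the characteristic function of $J_k$.

*Step 1: Interpolation.* Define $(x(t),v(t),g(t))\in\mathcal G$ for $t\le2T$ as follows. For $t\le0$ it is $(x^*,v^*,0)$. For $t=t_{k-1}+s$ with $0<s\le\mu_k$, it is the step of size $s$ with center $v^{k-1}+sa^k$. At $t=t_k$ it is the $k$th iterate. Let $\Gamma(t)=\|g(t)\|^2$.

Take $t=t_{k-1}+s<t'=t_{k-1}+s'$ in $\bar J_k$, and put $b=g(t)-g(t')$. We have $v(t)=v^{k-1}+s(a^k-g(t))$, also when $s=0$. Therefore

$$v(t)-v(t')=(s'-s)\Big(\frac{g(t)+g(t')}2-a^k\Big)-\frac{s+s'}2\,b.$$

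We use (2.2), together with $s+s'\ge s'-s$ and $-2\langle b,a^k\rangle-\|b\|^2\le\|a^k\|^2$, to obtain

$$\|x(t)-x(t')\|^2\le\frac{t'-t}2\big(\Gamma(t)-\Gamma(t')+\|a^k\|^2\big). \tag{4.4}$$

In particular, $\Gamma(t')\le\Gamma(t)+\|a^k\|^2$. Thus $\Gamma$ is bounded on $\bar J_k$, and $x(\cdot)$ is continuous.

*Step 2: Increases of $\Gamma$.* For $I=[c,d]$ with $d\le2T$, define

$$D(I)=\sqrt{|I|\,(\Gamma(c)-\Gamma(d))_+},\qquad U(I)=\sqrt{|I|\,(\Gamma(d)-\Gamma(c))_+}.$$

For $d>t_{k-1}$, let $\beta_k(d)=\min\{1,\mu_k/(d-t_{k-1})\}$. We claim that

$$U(I)\le\sqrt{|I|}\sum_{k\le n:\ I\cap J_k\ne\emptyset}\|a^k\|\big(\chi_k(c)+4\beta_k(d)\big). \tag{4.5}$$

Let $t_m$ be the first of $t_0,\dots,t_{n+1}$ that is at least $c$. If $c\in J_m$, then $\Gamma$ increases by at most $\|a^m\|^2$ from $c$ to $\min(d,t_m)$. Otherwise $c\le0$ or $c=t_m$, and there is no increase.

If $d>t_m$, apply Lemma 4.1 to the steps from $t_m$ to $d$, with the last step shortened to end at $d$. A full step $k$ contributes $\mu_k\|a^k\|/(d-t_{k-1})$ to the sum in that lemma, and a shortened one contributes $\|a^k\|$. In both cases the contribution is $\beta_k(d)\|a^k\|$. Adding the two increases and taking square roots proves (4.5).

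*Step 3: Subdivision.* Let $0<\sigma<T$ and $I_0=[-\sigma,2T-\sigma]$. Starting from $I_0$, repeatedly bisect every interval whose interior contains one of $t_0,\dots,t_n$. Let $\mathcal T$ be the family of all closed intervals so produced, excluding $I_0$.

If $I'$ and $I''$ are the halves of $I$, then

$$D(I')+D(I'')\le D(I)+U(I')+U(I''). \tag{4.6}$$

To see this, let $A$ and $B$ be the decreases of $\Gamma$ over the two halves. If both are nonnegative, use $\sqrt A+\sqrt B\le\sqrt{2(A+B)}$. If $A\ge0>B$, use $\sqrt A\le\sqrt{(A+B)_+}+\sqrt{-B}$, and argue symmetrically if $B\ge0>A$. If both are negative, the left side of (4.6) is zero.

Stop the subdivision after $m$ generations. Since $\Gamma(-\sigma)=0$, we have $D(I_0)=0$. By (4.6), the sum of $D$ over the terminal intervals is at most $\sum_{I\in\mathcal T}U(I)$.

For $k\le n$, the interval $\bar J_k$ consists of terminal intervals and at most two further pieces, each of length at most $2^{1-m}T$. By (4.4), the increment of $x(\cdot)$ over a terminal interval $I\subset\bar J_k$ has norm at most $(D(I)+\sqrt{|I|}\,\|a^k\|)/\sqrt2$. Such an interval has $\beta_k(d)=1$. The increments over the remaining pieces tend to zero as $m\to\infty$, by continuity. With (4.5) we get

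$$L_n\le\frac1{\sqrt2}\sum_{k=1}^n\|a^k\|W_k,\qquad W_k:=\sum_{\substack{I=[c,d]\in\mathcal T\\ I\cap J_k\ne\emptyset}}\sqrt{|I|}\,\big(\chi_k(c)+5\beta_k(d)\big). \tag{4.7}$$

*Step 4: Averaging over $\sigma$.* Fix $k\le n$ and write $\mu=\mu_k$. The possible interval lengths are $\tau=2^{-j}T$ with $j\ge0$.

If $I\in\mathcal T$ meets $J_k$, its parent has $t_{k-1}$ or $t_k$ in its interior. Hence at most four intervals of each length occur in $W_k$. The lengths $\tau\le\mu$ contribute at most

$$\frac{24\sqrt\mu}{1-2^{-1/2}}<82\sqrt\mu.$$

For $\tau>\mu$, the endpoints belong to $-\sigma+\tau\mathbb Z$, and $0<d-t_{k-1}<2\tau$. The sum of a nonnegative function over this grid has mean, with respect to $\sigma$, equal to $1/\tau$ times the integral of the function. The mean contribution of the length $\tau$ is therefore at most

$$\tau^{-1/2}\Big(\mu+5\int_0^{2\tau}\min(1,\mu/y)\,dy\Big)=\frac\mu{\sqrt\tau}\Big(6+5\log\frac{2\tau}\mu\Big).$$

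Each range $2^i\mu<\tau\le2^{i+1}\mu$ contains at most one length. These contributions total at most

$$\sqrt\mu\,\sum_{i\ge0}2^{-i/2}\big(6+5(i+2)\log2\big)<73\sqrt\mu.$$

Averaging (4.7) gives $L_n\le(155/\sqrt2)\,S\le110\,S$. This proves (4.3).

*Step 5: The limit.* We return to the full sequence of steps. By (2.2),

$$\|v^k-v^*\|^2+2\mu_k\|x^k-x^*\|^2\le(\|v^{k-1}-v^*\|+\|e^k\|)^2.$$

By induction,

$$\|v^n-v^*\|^2+2\sum_{k\le n}\mu_k\|x^k-x^*\|^2\le\Big(\sum_{k\le n}\|e^k\|\Big)^2.$$

If $S<\infty$ and $t_n\to\infty$, the right side is $o(t_n)$. This follows from dominated convergence applied to $\sum_{k\le n}(\|e^k\|/\sqrt{\mu_k})\sqrt{\mu_k/t_n}$. The limit of $x^k$, which exists by (4.3), must then be $x^*$.

*Step 6: The converse.* Let $\{u_j\}$ be the standard basis of $\ell^2$. Take

$$\theta(x)=\tfrac\alpha2\|x\|^2,\qquad\phi=0,\qquad C=\{(x,v):v_j=\sqrt{\alpha\mu_j}\,x_j\ \text{for all }j\}.$$

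Let $v^0=Ru_1$ and $e^k=\varepsilon_ku_k$, where $\varepsilon_k$ are the prescribed sizes. The only solution is the origin, and the subproblems separate by coordinates. The first coordinate of $x^1$ is $(R+\varepsilon_1)/(2\sqrt{\alpha\mu_1})$. For $k\ge2$, the $k$th coordinate of $x^{k-1}$ is zero and that of $x^k$ is $\varepsilon_k/(2\sqrt{\alpha\mu_k})$. Summing gives the lower bound $S/2$. $\blacksquare$

In particular, in the strongly convex case with steps bounded away from zero, summable errors preserve finite length.

## 5. Extremal problems and the condition on the modulus

We return to exact steps. Our examples are built by prescribing the iterates and fitting a problem to them, in the spirit of the convex interpolation used in [Taylor, Hendrickx and Glineur, 2017]. We arrange that $x$ and $v$ are coupled only through the constraints, so that the examples have Ha's form.

Let $W$ be a Hilbert space and let $\mu,M>0$. Let $\theta:\mathbb R\to\mathbb R$ be continuously differentiable and satisfy (1.2), with $\theta(0)=\theta'(0)=0$. Take sequences $x_k\in\mathbb R$ and $p_k\in W$, $k\ge1$, both tending to zero. Put

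$$p_0=p_1,\qquad\bar p_k=\tfrac12(p_{k-1}+p_k),\qquad c_k=\langle p_k,\bar p_k\rangle,\qquad\rho_k=(1+c_k/M^2)^{-1}.$$

We suppose that $c_k\ge0$ and that the series

$$s_k=\mu\sum_{i>k}\rho_ip_i,\qquad r_k=\frac\mu M\sum_{i>k}\rho_ic_i\qquad(k\ge0)$$

converge. Define $\Delta(i,j)=M(r_i-r_j)-\langle p_j,s_i-s_j\rangle$. Then

$$\Delta(i,j)=\begin{cases}\mu\sum_{k=j+1}^i\rho_k\langle p_k,p_j-\bar p_k\rangle,&i\ge j,\\[3pt] \mu\sum_{k=i+1}^j\rho_k\langle p_k,\bar p_k-p_j\rangle,&i<j.\end{cases} \tag{5.1}$$

**Lemma 5.1**

Suppose that

$$\rho_j\Delta(i,j)\ge\theta'(x_j)(x_j-x_i)\qquad\text{for all }i,j\ge1. \tag{5.2}$$

Let $X=\mathbb R$, $V=W\times\mathbb R$ and $\phi(s,r)=Mr$. Let $C$ be defined by the inequalities

$$\theta'(x_j)(x-x_j)+\rho_j\big(M(r-r_j)-\langle p_j,s-s_j\rangle\big)\ge0,\qquad j\ge1. \tag{5.3}$$

Then the origin solves (1.3). With $\mu_k=\mu$ and $v^0=(s_0,r_0)$, the iterates (1.4) are $z^k=(x_k,s_k,r_k)$.

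*Proof*

By (5.2), every point $(x_k,s_k,r_k)$ lies in $C$. So does their limit, the origin. Letting $j\to\infty$ in (5.3) shows that $r\ge0$ on $C$. Hence the origin is optimal.

Consider the subproblem with center $(s_{j-1},r_{j-1})$. The gradient of its objective at $(x_j,s_j,r_j)$ is

$$\big(\theta'(x_j),\,-\rho_jp_j,\,M-\rho_jc_j/M\big)=\big(\theta'(x_j),\,-\rho_jp_j,\,M\rho_j\big).$$

The $j$th inequality in (5.3) is thus the optimality condition for this point. The result follows by induction. $\blacksquare$

**Theorem 5.1**

Let $\alpha,\mu>0$ and $0<c<1/\sqrt2$. For every sufficiently large $N$ there are a finite dimensional problem (1.3), with $X=\mathbb R$, $\theta(x)=\alpha x^2/2$, $\phi$ linear and $C$ polyhedral, and a starting point, such that the constant steps $\mu_k=\mu$ give

$$\sum_{k\ge N}\delta_k>\frac{cR}{\sqrt{\alpha t_N}}.$$

The dimension of $V$ depends on $N$.

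*Proof*

By rescaling $x$ and $v$ we may take $\alpha=1$ and $\mu=h:=1/N$. Then $t_N=1$.

Let $\zeta(u)\in L^2(\mathbb R)$ be the function $\xi\mapsto\exp(-3(\xi-u)^2/4)$, normalized to have norm one. The curve $\zeta$ is smooth, and $\langle\zeta(u),\zeta(u')\rangle=\exp(-3(u-u')^2/8)$. For $t\ge1$ put

$$y(t)=t^{-1/2}\zeta(\log t),\qquad g(t)=-y'(t).$$

Differentiating the inner product gives

$$\|g(t)\|^2=t^{-3},\qquad H(t):=-\langle g(t),g'(t)\rangle=\tfrac32t^{-4},$$

and, with $u=\log(b/a)$,

$$\langle g(b),y(a)\rangle=\frac1{2a^2}\Big(1+\frac{3u}2\Big)e^{-3u/2-3u^2/8}.$$

In particular, $\|g(1)+y(1)\|^2=3$. Since $1+w\le e^w$, we also have, for $a\ne b$,

$$B(a,b):=\int_b^a\langle g(t),g(b)-g(t)\rangle\,dt=\frac1{2a^2}-\langle g(b),y(a)\rangle>0. \tag{5.4}$$

Fix $0<\kappa<1$ and an integer $T\ge2$. Let $K=TN$ and $M=N$, and define

$$p_k=\begin{cases}g(1),&k\le N,\\ g(kh),&N<k\le K,\\0,&k>K,\end{cases}\qquad x_k=\begin{cases}\frac12(-1)^k\kappa h\sqrt{H(kh)},&N<k<K,\\0,&\text{otherwise.}\end{cases}$$

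Let $W$ be the span of the $p_k$. For large $N$ we have $0\le c_k\le1$ and $\rho_k=1+O(h^2)$. The constants in $O(\cdot)$ depend only on $T$.

We first verify (5.2) for $N\le i,j\le K$ with $i\ne j$. Taylor expansion at $jh$ in (5.1) gives

$$\rho_j\Delta(i,j)=(i-j)^2h^2\big(\tfrac12H(jh)+O(|i-j|h)\big).$$

On the other hand,

$$x_j(x_j-x_i)\le\kappa^2h^2\big(\tfrac12H(jh)+O(|i-j|h)\big).$$

Since $\kappa<1$ and $H$ has a positive minimum on $[1,T]$, there is an $\eta>0$, independent of $N$, such that (5.2) holds when $|i-j|h\le\eta$.

The sums (5.1) are also Riemann sums, with $\Delta(i,j)=B(ih,jh)+O(h)$. By (5.4) and compactness, $B(a,b)$ has a positive lower bound for $a,b\in[1,T]$ with $|a-b|\ge\eta$. The right side of (5.2) is $O(h^2)$. Hence (5.2) holds also for $|i-j|h>\eta$ when $N$ is large.

The other indices reduce to these cases.

- If $j>K$, then $x_j=0$ and $\Delta(i,j)=Mr_i\ge0$.
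- If $j<N$, the condition is the same as for $j=N$.
- If $i>K$, the condition is the same as for $i=K$.
- If $i<N\le j\le K$, then $x_i=x_N$. Since $\|p_j\|\le\|p_N\|$, we have $\Delta(i,j)-\Delta(N,j)=(N-i)h\rho_N\langle p_N,p_N-p_j\rangle\ge0$.

Lemma 5.1 therefore applies. The set $C$ is polyhedral, because every constraint with $j>K$ reads $r\ge0$.

As $N\to\infty$, we have $r_0\to0$ and $s_0\to g(1)+y(1)-y(T)$. Thus $\limsup R\le\sqrt3+T^{-1/2}$. Moreover,

$$\sum_{k\ge N}\delta_k=2\sum_k|x_k|\longrightarrow\kappa\int_1^T\sqrt{H(t)}\,dt=\kappa\sqrt{\tfrac32}\,\Big(1-\frac1T\Big).$$

Taking $\kappa$ close to $1$ and $T$ large completes the proof. $\blacksquare$

We now turn to a general modulus. The next lemma produces problems in which the increments are at least as large as prescribed.

**Lemma 5.2**

Let $\omega$ be a modulus and let $b_k\ge0$ for $k\ge1$. For $j\ge0$ put

$$B_j=\{k:2^j\le k<2^{j+1}\},\qquad A_j=2^j\Big(\sum_{k\in B_j}\omega(b_k)\Big)^{1/2}.$$

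Suppose that $\sum_jA_j^q<\infty$, where $q=1$ or $q=2$. Then there are a solvable problem of Ha's form with modulus $\omega$ and $X=\mathbb R$, and a starting point, such that the steps $\mu_k=1$ give $\delta_k\ge b_k/8$ for all $k\ge1$. One can take $V=\mathbb R^2$ if $q=1$, and $V=\ell^2$ if $q=2$.

*Proof*

Let $\eta(s)=\omega(s)/s^2$, and define $\theta$ by

$$\theta(0)=0,\qquad\theta'(x)=\int_0^x4\eta(8|y|)\,dy.$$

We check (1.2) for two points $a$ and $a+s$. The convexity gap is the integral of $\theta''$ against a tent function of height $\lambda(1-\lambda)s$ on $[a,a+s]$. The part of this tent outside $(-s/8,s/8)$ has integral at least $\lambda(1-\lambda)s^2/4$, and there $\theta''\ge4\eta(s)$ almost everywhere. Thus $\theta$ has modulus $\omega$. We also have

$$0\le x\theta'(x)\le\omega(8x)/16\qquad(x\ge0). \tag{5.5}$$

Put $b_0=0$. Let $x_k=0$ for even $k$, and $x_k=\max(b_{k-1},b_k)/8$ for odd $k$. Then $x_k\to0$ and $|x_{k+1}-x_k|\ge b_k/8$. Define

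$$d_k=\omega(8x_k)+\omega(8x_{k+1}),\qquad h_j=\Big(\sum_{k\in B_j}d_k\Big)^{1/2}.$$

We have $d_1=\omega(b_1)$ and $d_{2i}=d_{2i+1}\le\omega(b_{2i})+\omega(b_{2i+1})$. Hence $2^jh_j\le\sqrt2A_j$. Set

$$p_{k,j}=h_j+\frac1{h_j}\sum_{i\in B_j,\ i\ge k}d_i\qquad(1\le k\le2^{j+1}),$$

and set $p_{k,j}=0$ if $k>2^{j+1}$ or $h_j=0$. These numbers are nonnegative and nonincreasing in $k$. They satisfy

$$\sum_kp_{k,j}\le4\sqrt2A_j,\qquad p_{k+1,j}(p_{k,j}-p_{k+1,j})\ge d_k\quad(k\in B_j).$$

If $q=2$, let $p_k=(p_{k,j})_j\in W=\ell^2$. If $q=1$, let $p_k=\sum_jp_{k,j}\in W=\mathbb R$. In both cases $\sum_kp_k$ converges, $0\le c_k\le\langle p_k,p_1\rangle$, and

$$\langle p_{k+1},p_k-p_{k+1}\rangle\ge d_k.$$

Take $\mu=1$ and $M=1+\|p_1\|$, so that $\frac12\le\rho_k\le1$. The series defining $s_k$ and $r_k$ converge, and every term in (5.1) is nonnegative.

For $i>j$, the term $k=j+1$ gives $\Delta(i,j)\ge d_j/4$. For $i<j$, the term $k=j$ gives $\Delta(i,j)\ge d_{j-1}/4$. In either case, (5.5) and $x_i\ge0$ imply

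$$\rho_j\Delta(i,j)\ge\omega(8x_j)/8\ge\theta'(x_j)(x_j-x_i).$$

Lemma 5.1 now gives the required problem. $\blacksquare$

For finite dimensional $V$ we shall use the following theorem of [Daniilidis et al., 2015], which builds on [Manselli and Pucci, 1991]: *a bounded sequence in a Euclidean space has finite length if $\|v^j-v^m\|\le\|v^i-v^m\|$ whenever $i\le j\le m$.* As observed there, proximal sequences have this property. In our setting, (2.1) gives $\langle g^{k+1},v^{k+1}-v^m\rangle\ge F(z^{k+1})-F(z^m)\ge0$ for $k<m$, so that $\|v^{k+1}-v^m\|\le\|v^k-v^m\|$.

**Theorem 5.2**

Let $\omega$ be a modulus. Consider all problems (1.1) with this modulus, all starting points, and all step sequences bounded away from zero.

(a) The sequence $\{x^k\}$ in (1.4) always has finite length if and only if

$$\int_0^1\sqrt{\frac s{\omega(s)}}\,ds<\infty.$$

(b) It always has finite length for finite dimensional $V$ if and only if

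$$\int_0^1\frac{s^2}{\omega(s)}\,ds<\infty.$$

If the relevant integral diverges, there is a counterexample of Ha's form with $X=\mathbb R$ and $\mu_k=1$, where $V=\ell^2$ in (a) and $V=\mathbb R^2$ in (b).

*Proof*

Let $q=2$ in (a) and $q=1$ in (b). For $m\ge0$ put

$$\omega_m=\omega(2^{-m}),\qquad y_m=(8^{-m}/\omega_m)^{1/q}.$$

Since $\omega$ is increasing, the integral condition is equivalent to $\sum_my_m<\infty$.

*Sufficiency.* Suppose that $\mu_k\ge\mu>0$. By Section 2, $\delta_k\to0$. Hence each set

$$I_m=\{k\ge1:2^{-m}\le\delta_k<2^{1-m}\}$$

has a finite number $n_m$ of elements, and it suffices to show that $\sum_mn_m2^{-m}<\infty$.

If $n_m>0$, let $I_m'$ consist of the $\lceil n_m/2\rceil$ largest elements of $I_m$. Then $t_k\ge\mu n_m/2$ for $k\in I_m'$. We claim that

$$\sum_m(n_m^3\omega_m)^{q/2}<\infty. \tag{5.6}$$

In case (a), put $w_k=1/t_k-1/t_{k+1}$. By (2.5), $\sum_{k\ge1}\omega(\delta_k)/w_k\le R^2/2$. Also $\sum_{k\in I_m'}w_k\le2/(\mu n_m)$. The Cauchy–Schwarz inequality then gives $\sum_{k\in I_m'}1/w_k\ge\mu n_m^3/8$, and (5.6) follows.

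In case (b), the theorem quoted above shows that $\ell:=\sum_k\mu_k\gamma_k$ is finite. Summation by parts gives $\sum_{k\ge1}t_k(\gamma_k-\gamma_{k+1})\le\ell$. By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_{k\ge1}\sqrt{2t_k\omega(\delta_k)}\le\sum_{k\ge1}\sqrt{\mu_{k+1}\gamma_{k+1}}\,\sqrt{t_k(\gamma_k-\gamma_{k+1})}\le\ell.$$

The indices in $I_m'$ contribute at least $\frac12\sqrt{\mu n_m^3\omega_m}$ to the left side. This proves (5.6) in case (b).

For $q=1$ and $q=2$ the exponents $3q/2$ and $3/q$ are conjugate. Hölder's inequality therefore gives

$$\sum_mn_m2^{-m}=\sum_m(n_m^3\omega_m)^{1/3}y_m^{q/3}\le\Big(\sum_m(n_m^3\omega_m)^{q/2}\Big)^{2/(3q)}\Big(\sum_my_m\Big)^{q/3}<\infty.$$

*Necessity.* Suppose that $Y_m:=y_0+\dots+y_m\to\infty$. By the Abel–Dini theorem, $\sum y_m/Y_m$ diverges and $\sum y_m/Y_m^{3q/2}$ converges. Now define $n_m=\lfloor2^my_m/Y_m\rfloor$. Since $q(3-q)/2=1$, we have

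$$\sum_mn_m2^{-m}=\infty,\qquad\sum_m(n_m^3\omega_m)^{q/2}\le\sum_m\frac{y_m}{Y_m^{3q/2}}<\infty.$$

Let $b_k=\max\{2^{-m}:n_m\ge k\}$, with $b_k=0$ if there is no such $m$. Then $b_k\ge\frac12\sum_{m:\,n_m\ge k}2^{-m}$, so $\sum_kb_k=\infty$.

The numbers $A_j$ of Lemma 5.2 satisfy $A_j^2\le8^j\sum_{m:\,n_m\ge2^j}\omega_m$. Since $q/2\le1$,

$$\sum_jA_j^q\le\sum_m\omega_m^{q/2}\sum_{j:\,2^j\le n_m}8^{jq/2}\le2\sum_m(n_m^3\omega_m)^{q/2}<\infty.$$

Lemma 5.2 gives a problem of the stated kind for which $\sum_k\delta_k=\infty$. $\blacksquare$

Table 5.1 gives two instances of the theorem. The second shows that the two criteria are different.

| $\omega(s)$ near $0$ | $V$ an arbitrary Hilbert space | $V$ finite dimensional |
|---|---|---|
| $s^p$, $p\ge2$ | $p<3$ | $p<3$ |
| $s^3(\log(1/s))^\beta$ | $\beta>2$ | $\beta>1$ |

Table 5.1 Moduli that Guarantee Finite Length for Exact Steps Bounded Away from Zero

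## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser.

Bertsekas, D. P. and Tseng, P. (1994), "Partial proximal minimization algorithms for convex programming," SIAM J. Optim., Vol. 4, pp. 551–572.

Bredies, K., Chenchene, E., Lorenz, D. A. and Naldi, E. (2022), "Degenerate preconditioned proximal point algorithms," SIAM J. Optim., Vol. 32; arXiv:2109.11481.

Brézis, H. (1973), *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland.

Brézis, H. and Lions, P.-L. (1978), "Produits infinis de résolvantes," Israel J. Math., Vol. 29, pp. 329–345.

Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A. (2015), "Rectifiability of self-contracted curves in the Euclidean space and applications," J. Geom. Anal., Vol. 25, pp. 1211–1239.

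Garnett, J. B. and Jones, P. W. (1982), "BMO from dyadic BMO," Pacific J. Math., Vol. 99, pp. 351–371.

Gu, G. and Yang, J. (2023), "Tight convergence rate in subgradient norm of the proximal point algorithm," arXiv:2301.03175.

Güler, O. (1991), "On the convergence of the proximal point algorithm for convex minimization," SIAM J. Control Optim., Vol. 29, pp. 403–419.

Ha, C. D. (1981), "An algorithm for structured, large-scale quadratic programming problems," Math. Research Center, Univ. Wisconsin-Madison, Tech. Summary Rep. #2276.

Ha, C. D. (1990), "A generalization of the proximal point algorithm," SIAM J. Control Optim., Vol. 28, pp. 503–512.

Li, X., Rockafellar, R. T. and Sun, D. (2026), "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519.

Manselli, P. and Pucci, C. (1991), "Maximum length of steepest descent curves for quasi-convex functions," Geom. Dedicata, Vol. 38, pp. 211–227.

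Rockafellar, R. T. (1976), "Monotone operators and the proximal point algorithm," SIAM J. Control Optim., Vol. 14, pp. 877–898.

Tang, T. and Toh, K.-C. (2023), "Self-adaptive ADMM for semi-strongly convex problems," arXiv:2310.00376.

Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017), "Exact worst-case performance of first-order methods for composite convex optimization," SIAM J. Optim., Vol. 27, pp. 1283–1313.
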